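# SHRINK AND PAY: A SHORT PROOF OF THE PHASE TRANSITION FOR SYNTHETIC DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model trained only on the output of another model sees no new real data, yet it can end up closer to the truth. For Gaussian models, Anonymous (2026) determined when this happens. A rescaled maximum likelihood student can beat its teacher in expected Kullback–Leibler (KL) divergence once its sample size crosses a threshold that is nearly quadratic in the teacher's. We give a short, self-contained proof of their main theorem at full strength, based on two identities. The first says that, for the expected KL divergence, refitting a Gaussian amounts to *shrinking* its covariance by a known factor and *paying* a cost that depends only on the sample size and the dimension. The second writes this cost as an average of positive, decreasing rational functions. No digamma or trigamma inequality is needed. The same identities give the explicit quadratic bounds, with the original constants, and the risk of a chain of students.

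## 1 INTRODUCTION

Generative models are now a common source of training data. Retraining on their output can degrade a model (Alemohammad et al., 2023; Shumailov et al., 2024), but students have also been observed to surpass their teachers (Burns et al., 2024). Anonymous (2026) exhibited both effects in one exactly solvable setting.

In that setting, a *teacher* $p_{\theta_0}$ is fitted to $N_0$ samples from a $d$-dimensional Gaussian $p_*$, and a *student* $p_{\theta_1}$ is fitted to $N_1$ samples from the teacher. They are compared through the gap

$$\Delta_{0:1}:=\mathsf{KL}(p_*\,\|\,p_{\theta_1})-\mathsf{KL}(p_*\,\|\,p_{\theta_0}). \tag{1}$$

The main theorem of Anonymous (2026) computes $\mathbb E[\Delta_{0:1}]$ and locates its change of sign. The proof carries two-sided matrix bounds through two nested expectations, and then studies the result with estimates for polygamma functions.

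> **Research Question.** Can the expected gap be derived in a form that shows the phase transition directly, without estimating any special function?

We show that it can. This note makes three contributions.

1. **One Identity for Every Fit.** Refitting on $N$ samples acts on the expected loss by multiplying the covariance by $1-(d+1)/N$ and adding a cost $v(N)$. Applying this rule to the teacher and to the student gives the expected gap in its final form.
2. **No Polygamma Estimates.** The cost $v$ is an average of digamma values minus a logarithm. That logarithm is itself an average of digamma values, all at smaller arguments. Subtracting gives a series whose sign, monotonicity and limit can be read off term by term.
3. **The Same Constants.** Telescoping the series gives the original quadratic bounds on the threshold.

**Relation to prior work.** Theorem 1 and Corollary 1 are due to Anonymous (2026), whose proof is the only earlier one we know. The closest other work is Sellke & Yin (2025), who show with a trigamma estimate that the KL risk of a single Gaussian fit decreases with the sample size. Our first identity is an instance of the bias–variance decomposition for KL divergence (Heskes, 1998), evaluated by the classical Gram–Schmidt argument (Bartlett, 1933; Wijsman, 1957; 1959). What we add is the reduction of the theorem to one rule that can be iterated, and the series that replaces the analytic estimates.

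**Outline.** § 2 states the phase transition, § 3 treats chains, and § 4 concludes. § A compares the proofs and gives further credits. The whole proof of the main theorem is in § B, and § C and § D derive the consequences.

## 2 Phase Transition for Gaussian Students

We keep the model and the estimator class of Anonymous (2026). Write $\mathbb S^d_{++}$ for the positive definite $d\times d$ matrices, $\preceq$ for the Loewner order, and $|\cdot|$ for the determinant.

> **Assumption 1** (True distribution)**.** *The real samples are independent with law $p_*=\mathcal N(0,\Sigma_*)$, for some $\Sigma_*\in\mathbb S^d_{++}$.*

> **Hypothesis 1** (Gaussian model)**.** *Learner $i$ outputs $p_{\theta_i}=\mathcal N(0,\Sigma_i)$ with $\Sigma_i\in\mathbb S^d_{++}$.*

> **Definition 1** ($(\overline\beta,\underline\beta)$-MLE)**.** *Let $0<\underline\beta\le\overline\beta$. Given data $X\in\mathbb R^{d\times N}$, put $S=XX^\top/N$. We call $\hat\Sigma$ a $(\overline\beta,\underline\beta)$-MLE when $\underline\beta S\preceq\hat\Sigma\preceq\overline\beta S$ with probability one.*

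The maximum likelihood estimator (MLE) is the case $\overline\beta=\underline\beta=1$.

### 2.1 The two phases

Let $\psi=\Gamma'/\Gamma$ and $\psi_d(N)=\frac1d\sum_{j=1}^d\psi\big(\frac{N+1-j}{2}\big)$. Let $\phi(x)=\ln x+1/x-1$. Since $\phi'(x)=(x-1)/x^2$, the function $\phi$ decreases strictly on $(0,1]$ and has minimum $\phi(1)=0$. For real $N>d+1$, define the *shrinkage* and the *cost*

$$a(N):=\frac{N-d-1}{N}\in(0,1),\qquad v(N):=\psi_d(N)-\ln\frac{N-d-1}{2}, \tag{2}$$

and abbreviate $a_i:=a(N_i)$. The next theorem is proved in § B.

**Theorem 1** (Anonymous, 2026, Theorem 1)**.** *Let Assumption 1 and Hypothesis 1 hold, with $N_0,N_1\ge d+2$, a $(1,1)$-MLE teacher and a $(\overline\beta,\underline\beta)$-MLE student. For each $M\ge d+2$ there is exactly one number $h_d(M)>d+1$ with*

$$v(h_d(M))=\phi(a(M)). \tag{3}$$

*Put $\beta^*_{0:1}:=1/(a_0a_1)$ and*

$$\tilde\Delta_{0:1}(\beta):=\frac d2\left[\phi\left(\frac{\beta}{\beta^*_{0:1}}\right)+v(N_1)-\phi(a_0)\right]. \tag{4}$$

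1. ***Too few samples.*** *If $N_1<h_d(N_0)$, no $(\beta,\beta)$-MLE student, for any $\beta>0$, has $\mathbb E[\Delta_{0:1}]<0$.*
2. ***The unbiased student loses.*** *If $\overline\beta=\underline\beta=1$, then $\mathbb E[\Delta_{0:1}]=\tilde\Delta_{0:1}(1)>0$.*
3. ***General students.*** *For all $0<\underline\beta\le\overline\beta$,*

$$\tilde\Delta_{0:1}(\overline\beta)-\frac d2\ln\frac{\overline\beta}{\underline\beta}\;\le\;\mathbb E[\Delta_{0:1}]\;\le\;\tilde\Delta_{0:1}(\underline\beta)+\frac d2\ln\frac{\overline\beta}{\underline\beta}. \tag{5}$$

**Remarks.** The three terms of (4) are the student's bias, the cost of the second fit, and the teacher's bias. The choice $\beta=\beta^*_{0:1}$ undoes both shrinkages and removes the first term. That student wins exactly when the second fit costs less than the teacher's bias, and (3) is the break-even point.

The threshold can be located explicitly (proof in § C).

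**Corollary 1** (Anonymous, 2026, Corollary 1)**.** *In Theorem 1, take $\overline\beta=\zeta\beta^*_{0:1}$ and $\underline\beta=\beta^*_{0:1}/\zeta$ with $\zeta\ge1$. With $g(x):=\ln x+x-1$,*

$$\begin{aligned}
\frac4d\,\mathbb E[\Delta_{0:1}]&\ge\frac{d+1}{N_1-1}-\frac{(d+1)^2}{(N_0-d-1)^2}+2g(1/\zeta),\\
\frac4d\,\mathbb E[\Delta_{0:1}]&\le\frac{d+1}{N_1-d-1}-\frac{(d+1)^2}{N_0(N_0-d-1)}+2g(\zeta).
\end{aligned} \tag{6}$$

*For $\zeta=1$, the expected gap has the sign of $h_d(N_0)-N_1$. Moreover,*

$$L:=1+\frac{(N_0-d-1)^2}{d+1}\;<\;h_d(N_0)\;<\;N_0+\frac{(N_0-d-1)^2}{d+1}=:U. \tag{7}$$

**Remarks.** For large samples the cost $v(N_1)$ is of order $d/N_1$. The bias $\phi(a_0)$ is of order $(d/N_0)^2$, because $\phi$ vanishes to second order at $1$. Balancing the two explains the quadratic threshold.

## 3 Chains of Students

The rule for one fit can be applied any number of times (proof in § D).

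**Theorem 2** (Risk of a chain)**.** *Let Assumption 1 and Hypothesis 1 hold. For $i=0,\dots,k$, let learner $i$ be a $(\beta_i,\beta_i)$-MLE on $N_i\ge d+2$ fresh samples from $p_{\theta_{i-1}}$, where $p_{\theta_{-1}}:=p_*$. Then*

$$\mathbb E\big[\mathsf{KL}(p_*\,\|\,p_{\theta_k})\big]=\frac d2\left[\phi\Big(\prod_{i=0}^k\beta_ia_i\Big)+\sum_{i=0}^kv(N_i)\right]. \tag{8}$$

**Remarks.** Shrinkages multiply and costs add. Rescaling can remove the first term of (8) but leaves the second unchanged. Hence, for $k\ge2$, adding the $k$th student raises the best achievable risk by exactly $\frac d2v(N_k)>0$. This is the *no free bootstrapping* identity of Anonymous (2026, Eq. (13)), and differences of (8) recover their Eq. (88).

## 4 Conclusions

The phase transition follows from two facts. Each fit shrinks the covariance and adds a fixed cost, and that cost is an average of positive terms that decrease with the sample size. These facts give the main theorem of Anonymous (2026), its quantitative corollary, and the risk of chains of scaled MLEs. We have not revisited the high-probability bounds or the applications in that paper.

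## REFERENCES

Ben Adlam, Neha Gupta, Zelda Mariet, and Jamie Smith. Understanding the bias-variance tradeoff of Bregman divergences. *arXiv:2202.04167*, 2022.

Sina Alemohammad et al. Self-consuming generative models go MAD. In *The Twelfth International Conference on Learning Representations*, 2023.

Anonymous. To bias or not to bias: A phase transition in learning from synthetic data. Under review at ICLR 2027, 2026.

M. S. Bartlett. On the theory of statistical regression. *Proceedings of the Royal Society of Edinburgh*, 53:260–283, 1933.

Collin Burns et al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. In *Proceedings of the 41st International Conference on Machine Learning*, pp. 4971–5012, 2024.

Chaoping Chen. Inequalities for the polygamma functions with application. *Scientia Magna*, 1(2):91–95, 2005.

Tom Heskes. Bias/variance decompositions for likelihood-based estimators. *Neural Computation*, 10(6):1425–1433, 1998.

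Milan Merkle. Convexity, Schur-convexity and bounds for the gamma function involving the digamma function. *Rocky Mountain Journal of Mathematics*, 28(3):1053–1066, 1998.

F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark (eds.). *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

David Pfau. A generalized bias-variance decomposition for Bregman divergences. *arXiv:2511.08789*, 2025.

Mark Sellke and Steven Yin. On learning-curve monotonicity for maximum likelihood estimators. *arXiv:2512.10220*, 2025.

Ilia Shumailov et al. AI models collapse when trained on recursively generated data. *Nature*, 631(8022):755–759, 2024.

Michele Tumminello, Fabrizio Lillo, and Rosario N. Mantegna. Kullback-Leibler distance as a measure of the information filtered from multivariate data. *Physical Review E*, 76(3):031123, 2007.

Robert A. Wijsman. Random orthogonal transformations and their use in some classical distribution problems in multivariate analysis. *Annals of Mathematical Statistics*, 28(2):415–423, 1957.

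Robert A. Wijsman. Applications of a certain representation of the Wishart matrix. *Annals of Mathematical Statistics*, 30(2):597–601, 1959.

## A Related works

**The original proof.** The table shows what each part of the argument of Anonymous (2026) becomes here. Numbers in the middle column refer to their paper.

| Step | Original proof | This proof |
|---|---|---|
| Expected gap | Two-sided bounds carried through two expectations and then regrouped, Eqs. (33)–(36) | Lemma 1, applied to each fit |
| $v>0$ (item 2) | A digamma inequality and the midpoint rule, Eqs. (44), (47), (48) | The terms of (13) are positive |
| $v$ decreases (item 1) | Differentiation, the trigamma bounds of Chen (2005), and a rational inequality, Eqs. (55)–(57) | The terms of (13) decrease |
| Bounds on $v$ (corollary) | Two digamma inequalities and two quadrature rules, Eqs. (44)–(48) | Two telescoping sums |

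Two ingredients are common to both proofs. One is the Loewner comparison behind item 3. The other is a pair of Wishart moments, which the original quotes and which we derive inside Lemma 1.

**Risk of a single Gaussian fit.** Finite-sample digamma formulas for this risk appear in Tumminello et al. (2007) and Sellke & Yin (2025). The latter obtain the Wishart moments by essentially the classical argument used below. In our notation, they prove that $\phi(a(N))+v(N)$ decreases, by differentiating and establishing $\psi'(t)<1/(t-1)$ for $t>1$. Theorem 1 needs the stronger fact that $v$ alone decreases. Their estimate can be adapted to give this, with a separate argument for the sign and limit of $v$. Lemma 2 gives all three properties at once, with no estimate. Since $\phi(a(N))$ also decreases, it recovers their monotonicity result for centered Gaussians.

**Bias–variance decompositions.** The expected KL divergence to a random member of an exponential family splits into two parts: the divergence to the member with the mean natural parameter, and a term that does not depend on the target (Heskes, 1998). See Pfau (2025) for Bregman divergences and Adlam et al. (2022) for conditional versions. Lemma 1 has this form. It can be iterated because the mean precision matrix is a scalar multiple of the original one.

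**Averages of the digamma function.** The identity $\int_x^{x+1}\psi=\ln x$ is classical. Treating logarithms of gamma ratios as averages of $\psi$ is a familiar route to gamma-function inequalities (see, e.g., Merkle, 1998). We keep the average exact and subtract it term by term.

## B Proof of Theorem 1

By the formula for the Gaussian density, the normalized loss of a covariance $\Sigma$ is

$$\ell(\Sigma):=\frac2d\,\mathsf{KL}\big(p_*\,\|\,\mathcal N(0,\Sigma)\big)=\frac1d\ln\frac{|\Sigma|}{|\Sigma_*|}+\frac1d\operatorname{tr}(\Sigma^{-1}\Sigma_*)-1. \tag{9}$$

In particular $\ell\ge0$, and $\ell(t\Sigma_*)=\phi(t)$ for $t>0$.

**Lemma 1** (Shrink and pay)**.** *Let $X$ have $N\ge d+2$ independent $\mathcal N(0,\Sigma)$ columns, where $\Sigma\in\mathbb S^d_{++}$, and let $S=XX^\top/N$. Then $S\in\mathbb S^d_{++}$ almost surely, and for every $\beta>0$,*

$$\mathbb E\,\ell(\beta S)=\ell\big(\beta\,a(N)\,\Sigma\big)+v(N). \tag{10}$$

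*Proof.* Write $X=\Sigma^{1/2}G$, where $G$ has independent standard normal entries. Put $W=GG^\top$ and $m=N-d-1$.

Let $r_j$ be the squared distance from row $j$ of $G$ to the span of the earlier rows. Inductively, that span has dimension $j-1$ almost surely, so conditioning on it gives $r_j\sim\chi^2_{N+1-j}$. A Gram determinant is a squared volume, so the $j$th leading principal minor of $W$ is $r_1\cdots r_j$. Thus $|W|=r_1\cdots r_d>0$ and, by Cramer's rule, $(W^{-1})_{dd}=1/r_d$.

The gamma integral gives $\mathbb E(\chi^2_k)^s=2^s\,\Gamma(\frac k2+s)/\Gamma(\frac k2)$ for $s>-\frac k2$. Differentiating at $s=0$ gives $\mathbb E\ln r_j=\ln2+\psi(\frac{N+1-j}{2})$, and taking $s=-1$ gives $\mathbb E[1/r_d]=1/m$.

Permuting the rows of $G$ shows that every diagonal entry of $W^{-1}$ has mean $1/m$. The off-diagonal entries are then integrable, by positive definiteness. They have mean zero, because negating a row of $G$ preserves its law. Therefore

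$$\mathbb E\ln|W/m|=d\,v(N),\qquad \mathbb E\big[(W/m)^{-1}\big]=I. \tag{11}$$

Finally, $\beta S=B^{1/2}(W/m)B^{1/2}$ with $B=\beta a(N)\Sigma$. So $\mathbb E\ln|\beta S|=\ln|B|+d\,v(N)$ and $\mathbb E[(\beta S)^{-1}]=B^{-1}$. Substituting in (9) gives (10). □

The next lemma uses the textbook series $\psi(x)=-\gamma+\sum_{k\ge0}\big(\frac1{k+1}-\frac1{k+x}\big)$, where $\gamma$ is Euler's constant (Olver et al., 2010, Eq. 5.7.6). We need it in the form

$$\psi(x)-\psi(y)=\sum_{k\ge0}\frac{x-y}{(x+k)(y+k)},\qquad x,y>0. \tag{12}$$

**Lemma 2** (The cost as a positive series)**.** *Let $J$ be uniform on $\{1,\dots,d\}$, and let $T$ be independent of $J$ and uniform on $(-1,1)$. For real $N>d+1$, with $u_k:=N-d+2k$,*

$$v(N)=\mathbb E\sum_{k\ge0}\frac{2(J-T)}{(u_k+J)(u_k+T)}. \tag{13}$$

*Consequently, $v$ is a strictly decreasing bijection from $(d+1,\infty)$ onto $(0,\infty)$.*

*Proof.* Since $\Gamma(x+1)=x\Gamma(x)$, we have $\ln x=\int_x^{x+1}\psi(t)\,dt$. Using this at $x=\frac{N-d-1}{2}$ turns the definition (2) into

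$$v(N)=\mathbb E\left[\psi\Big(\frac{N-d+J}{2}\Big)-\psi\Big(\frac{N-d+T}{2}\Big)\right],$$

and (12) gives (13).

Because $T<1\le J$ and $u_k>1$, each term of (13) is positive and decreases strictly to $0$ as $N$ grows. The same is then true of $v$, with the limit following by dominated convergence. By (2), $v$ is continuous and tends to $\infty$ as $N\downarrow d+1$. □

*Proof of Theorem 1.* Since $\phi(a(M))>0$, Lemma 2 shows that (3) has exactly one solution.

Let $S_1$ be the sample second moment of the synthetic data. Apply Lemma 1 to the teacher, and then to the student conditionally on $\Sigma_0$. For all $\beta>0$,

$$\begin{aligned}
\mathbb E\,\ell(\beta\Sigma_0)&=\phi(\beta a_0)+v(N_0),\\
\mathbb E\,\ell(\beta S_1)&=\mathbb E\,\ell(\beta a_1\Sigma_0)+v(N_1)=\phi(\beta a_0a_1)+v(N_0)+v(N_1).
\end{aligned}$$

Subtracting the first line at $\beta=1$ from the second gives the expected gap of the $(\beta,\beta)$-MLE student:

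$$\frac d2\,\mathbb E\big[\ell(\beta S_1)-\ell(\Sigma_0)\big]=\frac d2\big[\phi(\beta a_0a_1)+v(N_1)-\phi(a_0)\big]=\tilde\Delta_{0:1}(\beta). \tag{14}$$

*Item 1.* If $N_1<h_d(N_0)$, then $v(N_1)>v(h_d(N_0))=\phi(a_0)$. As $\phi\ge0$, (14) is positive for every $\beta$.

*Item 2.* Since $a_0a_1<a_0<1$, we have $\phi(a_0a_1)>\phi(a_0)$. As $v>0$, (14) is positive at $\beta=1$.

*Item 3.* In the Loewner order, the trace term of (9) is decreasing and the determinant term is increasing. The latter grows by exactly $\ln(\overline\beta/\underline\beta)$ from $\underline\beta S_1$ to $\overline\beta S_1$. Hence $\underline\beta S_1\preceq\Sigma_1\preceq\overline\beta S_1$ implies

$$\ell(\overline\beta S_1)-\ln(\overline\beta/\underline\beta)\;\le\;\ell(\Sigma_1)\;\le\;\ell(\underline\beta S_1)+\ln(\overline\beta/\underline\beta).$$

Subtract $\ell(\Sigma_0)$, multiply by $d/2$, and take expectations using (14). This gives (5). □

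## C Proof of Corollary 1

*Proof.* **Step 1 (the cost).** We show that, for real $N>d+1$,

$$\frac{d+1}{N-1}<2v(N)<\frac{d+1}{N-d-1}. \tag{15}$$

We use $\mathbb EJ=\frac{d+1}{2}$, $\mathbb ET=0$, and the telescoping sum

$$\sum_{k\ge0}\frac{2}{(u_k+c-1)(u_k+c+1)}=\frac1{N-d+c-1},\qquad c\ge0.$$

For the upper bound, insert $(u_k+J)(u_k+T)>(u_k+1)(u_k-1)$ in (13) and take $c=0$.

For the lower bound, note that $\frac{J-T}{u_k+T}=\frac{u_k+J}{u_k+T}-1$ is convex in $T$. By Jensen's inequality, replacing $T$ by $0$ can only decrease (13). Now insert $(u_k+J)u_k<(u_k+d+1)(u_k+d-1)$ and take $c=d$.

**Step 2 (the bias).** Put $q=\frac{d+1}{N_0-d-1}$, so that $1/a_0=1+q$. Then $\phi(a_0)=q-\ln(1+q)=\int_0^q\frac{t\,dt}{1+t}$. The denominator lies between $1$ and $1+q$, so

$$\frac{(d+1)^2}{N_0(N_0-d-1)}=\frac{q^2}{1+q}<2\phi(a_0)<q^2=\frac{(d+1)^2}{(N_0-d-1)^2}. \tag{16}$$

**Step 3 (combining).** We have $\phi(\zeta)-2\ln\zeta=g(1/\zeta)$ and $\phi(1/\zeta)+2\ln\zeta=g(\zeta)$. Thus (5) reads

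$$g(1/\zeta)\le\frac2d\,\mathbb E[\Delta_{0:1}]-v(N_1)+\phi(a_0)\le g(\zeta).$$

Together with (15) and (16), this proves (6).

Write $h=h_d(N_0)$. At $\zeta=1$ the expected gap equals $\frac d2[v(N_1)-v(h)]$, which has the sign of $h-N_1$ by Lemma 2. Since $v(h)=\phi(a_0)$, comparing (15) at $N=h$ with (16) gives

$$\frac{d+1}{h-1}<\frac{(d+1)^2}{(N_0-d-1)^2},\qquad \frac{(d+1)^2}{N_0(N_0-d-1)}<\frac{d+1}{h-d-1}.$$

These rearrange to $h>L$ and $h<d+1+\frac{N_0(N_0-d-1)}{d+1}=U$. □

## D Proof of Theorem 2

*Proof.* Put $\Sigma_{-1}=\Sigma_*$. For every $t>0$, Lemma 1 applied conditionally on $\Sigma_{i-1}$ gives

$$\mathbb E\,\ell(t\Sigma_i)=\mathbb E\,\ell(t\beta_ia_i\Sigma_{i-1})+v(N_i).$$

Start from $\mathbb E\,\ell(\Sigma_k)$ and apply this for $i=k,k-1,\dots,0$. The costs sum to $\sum_{i=0}^kv(N_i)$, and the remaining term is $\ell\big(\prod_{i=0}^k\beta_ia_i\cdot\Sigma_*\big)=\phi\big(\prod_{i=0}^k\beta_ia_i\big)$. Multiplying by $d/2$ gives (8). □
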